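# Learning Sparse Halfspaces under Arbitrary Product Distributions via One-Shot Rank Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a halfspace that depends on $k$ out of $d$ features. Exhaustive search needs $O(k\log d)$ examples for any fixed accuracy, but efficient learners have approached this bound only under conditions such as log-concavity or a margin. We show that independence of the features is enough. For every unknown product distribution on $\mathbb{R}^d$ and every $k$-sparse halfspace, our algorithm reaches error $\epsilon$ from $k\log d\cdot\mathrm{poly}(1/\epsilon)$ examples in time $\mathrm{poly}(d,1/\epsilon)$. The marginals may be discrete, arbitrarily biased, or without moments, and the weights are unrestricted. For fixed small $\epsilon$ and $k\le d^{0.99}$, the sample size is optimal up to a constant factor. The features are selected by a single hard thresholding of rank statistics, and a noise-tolerant learner is then run on them with nearly linear sample size.

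## 1 Introduction

In many prediction tasks there are far more features than examples, and only a few of the features matter. Attribute-efficient learning [1, 2] asks for algorithms that pay only logarithmically for the irrelevant ones. Its best-known instance is the sparse halfspace
$$f(x)=\operatorname{sign}(\langle w,x\rangle+b),\qquad \|w\|_0\le k. \tag{1.1}$$
Two questions arise: **a)** how many examples are needed, and **b)** for which distributions does a polynomial-time algorithm succeed with that many?

**Sample Complexity.** The first question is settled. The VC dimension of (1.1) is of order $k\log(ed/k)$, which gives a learner for every distribution [3]. That learner must find a consistent sparse halfspace, a task that is NP-hard in general.

**Well-Behaved Features.** The second question has a good answer for Gaussian features [4]. Shen [5] gave a short proof that one hard thresholding of the label-feature correlations suffices in that case. Localization handles isotropic log-concave distributions [6, 7]. These analyses use the fact that every linear form has light tails and a bounded density.

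**Discrete and Heavy-Tailed Features.** Much less is known without that regularity, even for independent features. For independent sub-Gaussian entries, the guarantee of [8] has an error floor that depends on $\|w\|_\infty$. Dithering removes the floor [9], but it requires control over how the labels are produced. Zhang [7] asked for algorithms that are attribute-efficient, computationally efficient and consistent under broader distributions, naming the designs of [8] and the $\alpha$-stable designs of [10] among them.

### 1.1 Our Contributions

We answer question **b)** positively for all product distributions, with the optimal order $k\log d$ and a polynomial dependence on $1/\epsilon$. This covers every biased hypercube and the two designs just mentioned.

We start from the decomposition in [5]. It bounds the error of hard thresholding by an $\ell_\infty$ deviation, which does not depend on the structure of the signal, times a structural factor $\sqrt{k}$. We apply it to rank statistics, whose deviations do not depend on the marginals either. Two new results turn this into a learning guarantee.

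1. On any product space, the effect of discarding or coarsening features of a halfspace is controlled by their one-dimensional main effects.
2. A halfspace over independent categorical features with $m$ symbols in total can be learned from $m\cdot\mathrm{poly}(1/\epsilon)$ examples, while tolerating noise at a rate independent of $m$. The discarded features act as such noise.

### 1.2 Related Works

Winnow [1] is attribute-efficient when the target has small integer weights. General halfspaces can require exponentially large weights. See [11] for the distribution-free problem, which we do not address. Ranking features by marginal association is known in statistics as sure independence screening [12], and is usually analyzed under a minimum signal strength. Polynomial regression learns halfspaces under arbitrary product distributions in time $d^{\mathrm{poly}(1/\epsilon)}$ [13, 14], and [14] also bins by empirical quantiles.

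**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the $L^2$ norm of a function. We set $\operatorname{sign}(0)=1$. The letters $\mathrm{C},\mathrm{c}$ denote positive absolute constants, not always the same. A function on a product space is *additive* if it is a sum of functions of single coordinates, and its sign is an *additive threshold function*. Running time counts arithmetic operations and comparisons. Throughout, $d\ge2$ and $1\le k\le d$.

**Overview.** Section 2 describes the model and the selection rule. Section 3 contains the main results, and Section 4 gives two extensions. Section 5 concludes. Full proofs are in Appendix A.

## 2 Preliminaries

We observe independent copies of $(x,y)\in\mathbb{R}^d\times\{-1,1\}$. The target may be more general than (1.1):
$$f(x)=\operatorname{sign}\Big(b+\sum_{j\in J}\varphi_j(x_j)\Big),\qquad |J|\le k, \tag{2.1}$$
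where each $\varphi_j:\mathbb{R}\to\mathbb{R}$ is an unknown nondecreasing or nonincreasing function.

Our algorithm uses the features only by comparing values of the same coordinate. It breaks ties with auxiliary uniform variables, independent across examples and coordinates. By the randomized quantile transform, we may therefore assume in the analysis that each $x_j$ is uniform on $(0,1)$. The transform preserves the form (2.1).

### 2.1 The Rank Thresholding Estimator

Fix a resolution $\eta\in(0,1/2)$ and let $L=\lceil\log_2(k/\eta)\rceil$. For $1\le l\le L$, split $[2^{-l-1},2^{-l}]$ into $\lceil1/\eta\rceil$ equal cells. Add the cell $[0,2^{-L-1}]$, and reflect all cells about $1/2$. This gives
$$q=O\big(\eta^{-1}\log(k/\eta)\big)\ \text{ cells, with lengths }\ \pi_1,\dots,\pi_q\ge\eta^2/(8k).$$

Using a first batch of examples, cut each coordinate at the empirical quantiles prescribed by this grid. Let $z_j\in[q]$ be the bin containing $x_j$. From fresh examples $(x_i,y_i)$ and $(x_i',y_i')$, $i\le n_2$, compute $v_j\in\mathbb{R}^q$ by
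$$v_{j,u}=\frac1{n_2\sqrt{\pi_u}}\sum_{i=1}^{n_2}(y_i-y_i')\,\mathbf 1\{z_{ij}=u\}.$$
The block version of the program in [5] is
$$\max_{\beta}\ \sum_{j=1}^d\langle v_j,\beta_j\rangle\quad\text{s.t.}\quad|\{j:\beta_j\ne0\}|\le k,\quad\|\beta\|=1.$$
By Cauchy–Schwarz, it is solved by keeping the $k$ blocks of largest norm and normalizing. We denote the set of these $k$ coordinates by $S$, and never use the other features again.

## 3 Main Results

We make three assumptions.

- **(A1)** The coordinates of $x$ are independent.
- **(A2)** The target $f$ has the form (2.1).
- **(A3)** For a known $\lambda\in(0,1]$, we have $\mathbb{E}\big(\lambda^{-1}\mathbb{E}[y\mid x]-f(x)\big)^2\le\eta$.

In (A3), $\lambda$ accounts for random label flips and $\eta$ for all other noise.

**Theorem 3.1.** *There are absolute constants $\mathrm{c},\mathrm{C}>0$ and an algorithm with the following property. Let $\epsilon,\delta\in(0,1/2)$, and assume (A1)–(A3) with $\eta\le\mathrm{c}\,\epsilon^{\mathrm C}$. Given $k,\lambda,\epsilon,\delta$ and*
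$$n=O\Big(\frac{k\log d}{\lambda^2\epsilon^{\mathrm C}}\log\frac1\delta\Big)$$
*examples, the algorithm runs in time $\mathrm{poly}(d,1/\epsilon,1/\lambda,\log(1/\delta))$. With probability at least $1-\delta$, it returns an efficiently computable classifier $\hat f$ that reads $k$ features and satisfies $\Pr(\hat f(x)\ne f(x))\le\epsilon$.*

**Remark 3.2.** No constant depends on the marginals or on the weights. On the other hand, $\hat f$ need not be a halfspace, and the exponent is very large: our unoptimized proof gives $\mathrm C\le10^4$. We claim optimality in $k$ and $d$ only.

### 3.1 Noiseless Labels

If $y=f(x)$, then (A3) holds with $\lambda=1$ and $\eta=0$.

**Corollary 3.3.** *For fixed $\epsilon$ and $\delta$, $k$-sparse halfspaces are learnable in polynomial time from $O(k\log d)$ examples under every product distribution.*

A standard counting argument gives a matching bound for $k\le d^{0.99}$.

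**Proposition 3.4.** *Let $d\ge4k$. There is a product distribution on $\{0,1\}^d$ under which learning $k$-sparse halfspaces to error $1/40$, with probability $1/2$, requires at least $\frac k4\log_2\lfloor d/k\rfloor-1$ noiseless examples.*

### 3.2 Noisy Labels

If labels are flipped independently with a known probability $p<1/2$, then (A3) holds with $\lambda=1-2p$ and $\eta=0$. If the labels are arbitrary subject to $\Pr(y\ne f(x))\le\nu$, then it holds with $\lambda=1$ and $\eta=4\nu$.

**Corollary 3.5.** *Corollary 3.3 remains true under random flips, with $O((1-2p)^{-2}k\log d)$ examples. It also remains true under adversarial label noise of rate $\nu\le\mathrm c\,\epsilon^{\mathrm C}$.*

### 3.3 Proof Sketch of Theorem 3.1

The first lemma replaces the Gaussian identity $\mathbb{E}[yx]\propto w$ used in [5]. Its proof develops the Khintchine argument of Gotsman and Linial [15].

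**Lemma 3.6.** *Let $(x_j,x_j')$, $j\le d$, be independent exchangeable pairs. Let $F(x)=\theta(\sum_j\varphi_j(x_j))$, where $\theta:\mathbb{R}\to[-1,1]$ is nondecreasing and the $\varphi_j$ are arbitrary real measurable functions. Put $g_j(x_j)=\mathbb{E}[F\mid x_j]$ and $V=\sum_j\mathbb{E}(g_j(x_j)-g_j(x_j'))^2$. Then for every $A>0$,*
$$\tfrac12\,\mathbb{E}|F(x)-F(x')|\le\sqrt{AV}+e^{1-A/2}.$$

We resample the discarded features completely and the selected ones within their bins. The thresholding argument bounds the first contribution to $V$, and monotonicity bounds the second.

**Proposition 3.7.** *Assume (A1). Let $F=\theta(\sum_{j\in J}\varphi_j(x_j))$ with $|J|\le k$, monotone $\varphi_j$, and $\theta$ as above. Assume (A3) with $F$ in place of $f$. Run the estimator of Section 2.1 with resolution $\eta$ and $O(\lambda^{-2}\eta^{-2}k(q+\log d))$ examples. With probability at least $0.95$, there is an additive function $Z$ of $(z_j)_{j\in S}$ such that $\mathbb{E}|F-\theta(Z)|\le\mathrm C\eta^{1/3}$.*

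It remains to learn on a finite space $\Omega=\Omega_1\times\dots\times\Omega_k$. A *symbol* is a pair $e=(j,u)$ with $u\in\Omega_j$. We write $m$ for the number of symbols, so that $m=kq$ in our application.

**Theorem 3.8.** *Let $\epsilon$ be below a small absolute constant and put $\Gamma=\epsilon^{400}$. Let $z$ have an unknown product distribution on $\Omega$. Let $f$ be an additive threshold function with $\|\lambda^{-1}\mathbb{E}[y\mid z]-f\|_2\le\Gamma/100$. Then $f$ can be learned to error $3\epsilon$, with probability at least $0.9$, from $O(m\lambda^{-2}\Gamma^{-6})$ examples in time $\mathrm{poly}(m,1/\epsilon,1/\lambda)$.*

The learner first fits a product distribution $U$, from which it can simulate unlabeled points. It then repeatedly improves a real-valued predictor on the region where that predictor is undecided. The following result supplies the improving direction and is the main technical step.

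**Proposition 3.9.** *Let $\epsilon,\Gamma$ be as above, and let $U$ be a known product distribution on $\Omega$ with symbol probabilities $p_e>0$. Suppose we can test membership in a set $R$ with $U(R)\ge\epsilon$. In randomized time $\mathrm{poly}(m,1/\epsilon)$, with failure probability at most $\Gamma^3$, we can construct a vector-valued map $\psi$ on $\Omega$ such that:*

1. *$\psi(z)$ is efficiently computable from $z$ and the single bit $\mathbf 1_R(z)$;*
2. *$\mathbb{E}_U\langle\beta,\psi\rangle^2\le3\|\beta\|^2$ for all $\beta$, and $\|\psi(z)\|^2\le1+2\sum_j1/p_{(j,z_j)}$;*
3. *$\|\mathbb{E}_U[Mf\psi]\|\ge\Gamma$ for every additive threshold function $f$ and every $M:\Omega\to[0,2]$ with $M\ge\epsilon$ on $R$.*

The construction uses no examples. Labels are needed only to estimate the mean of a vector whose expected squared norm is $O(m)$, which is why the sample size is linear in $m$.

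The difficulty is that the weights of $f$ may be far larger than its margin on $R$. We group symbols that can often be exchanged for one another without leaving $R$. Apart from rare exceptions, symbols in a group have nearly equal weights. The large part of the target is therefore a linear function of $\mathrm{poly}(1/\epsilon)$ group counts, which we can rescale in low dimension. The exceptions are either negligible or predict the label by themselves.

### 3.4 Comparison to Prior Works

We know of no earlier polynomial-time learner with sample size nearly linear in $k$ for all product distributions, even on $\{0,1\}^d$. Long and Servedio [16] treat unconcentrated distributions on the cube, which need not be products, with a bound exponential in $1/\epsilon^2$. The results of [4–7] depend much better on $\epsilon$ than ours, but require Gaussian or log-concave features. In particular, we do not match the $\mathrm{polylog}(1/\epsilon)$ active label complexity of [7].

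One could also screen by correlations and then solve a linear program. To keep $k$ examples consistent, the screening must detect influences of order $1/k$, which takes order $k^2\log d$ examples. Theorem 3.8 avoids this loss by tolerating a constant amount of discarded influence.

The works closest to Theorem 3.8 are the robust learners of Chandrasekaran, Klivans, Stavropoulos and Vasilyan [17] and of Diakonikolas, Iakovidis and Ma [18]. Their main theorems concern the uniform cube and use polynomially many examples in the dimension. They tolerate considerably more noise than we do. Both isolate a low-dimensional part of the target: a few influential coordinates in [17], and a few small eigenvalues in [18]. For very biased bits, the large weights can be spread over all $k$ coordinates and over many scales. Our grouping of symbols is designed for that case.

Our rescaling step is a variant of the normalizations of Maronna [19] and Forster [20]. The clipped update follows [21, 22].

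## 4 Extensions

### 4.1 Feature Selection with an Unknown Link

The selection step does not need the link to be the sign function.

**Corollary 4.1.** *Assume (A1) and $\mathbb{E}[y\mid x]=\theta(\langle w,x\rangle)$, with $\|w\|_0\le k$ and $\theta$ unknown and nondecreasing. From $k\log d\cdot\mathrm{poly}(1/\epsilon)$ examples, rank thresholding finds, with probability at least $0.95$, a set of $k$ features whose Bayes risk is within $\epsilon$ of that of all $d$ features.*

Indeed, the excess risk of $\operatorname{sign}\theta(Z)$ is at most $\mathbb{E}|F-\theta(Z)|$, so Proposition 3.7 applies with $\lambda=1$ and $\eta=\mathrm c\epsilon^3$.

### 4.2 Model Misspecification

The labels need not come from a sparse model, and the degree of misspecification need not be known.

**Corollary 4.2.** *Assume (A1), and suppose some $k$-sparse halfspace has error $\nu$ with respect to $y$. Without knowing $\nu$, one can reach error $O(\nu^{1/\mathrm C})+\epsilon$ with probability $1-\delta$, in polynomial time and from $k\log d\cdot\mathrm{poly}(1/\epsilon)\log(1/\delta)$ examples.*

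To see this, run the algorithm with $\lambda=1$ at each dyadic accuracy $\epsilon'\in[\epsilon/4,1/4]$, halting any run that exceeds its budget. The smallest $\epsilon'$ with $\mathrm c\,\epsilon'^{\,\mathrm C}\ge4\nu$ gives error at most $\nu+\epsilon'$, and validation selects an output within $\epsilon/2$ of this. If there is no such $\epsilon'$, the claim is trivial.

## 5 Conclusion

Independence of the features suffices to learn sparse halfspaces in polynomial time from $O(k\log d)$ examples, and one thresholding step suffices to choose the features. We leave open whether the same generality allows a proper learner, or the optimal dependence $1/\epsilon$ on the accuracy.

## A Omitted Proofs

We repeatedly use Bessel's inequality for independent coordinates: $\sum_j\operatorname{Var}(\mathbb{E}[G\mid x_j])\le\operatorname{Var}G$. In Sections A.3–A.5, $\epsilon$ is small enough that every absolute constant we meet is at most $\epsilon^{-1/2}$.

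### A.1 Proof of Lemma 3.6

Put $\Delta_j=\varphi_j(x_j)-\varphi_j(x_j')$, $\Delta=\sum_j\Delta_j$ and $Q=(\sum_j\Delta_j^2)^{1/2}$. For $\tau>0$, let $\chi_j$ be $\Delta_j/\tau$ clipped to $[-1,1]$.

Generate each pair by drawing it and then swapping its entries with probability $1/2$. Condition on the draws before the swaps. Then $\Delta$ is a Rademacher sum, $Q$ is fixed, and
$$F(x)-F(x')=G(\Delta),\qquad G(t)=\theta(c+t/2)-\theta(c-t/2),$$
for a fixed $c$. The function $G$ is odd and nondecreasing. Chebyshev's association inequality and Khintchine's inequality give, conditionally,
$$\sum_j\mathbb{E}[G(\Delta)\Delta_j]=\mathbb{E}\big[G(|\Delta|)\,|\Delta|\big]\ge\mathbb{E}|G(\Delta)|\cdot Q/\sqrt3 .$$

By monotonicity, each conditional expectation $\mathbb{E}[G(\Delta)\Delta_j]$ and $\mathbb{E}[G(\Delta)\chi_j]$ is nonnegative. If $Q\ge\tau$, then $|\Delta_j|/Q\le|\chi_j|$, and so $\mathbb{E}|G(\Delta)|\le\sqrt3\sum_j\mathbb{E}[G(\Delta)\chi_j]$. If $Q=0$, then $G(\Delta)=0$. Removing the conditioning,
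$$\tfrac12\mathbb{E}|F(x)-F(x')|\le\sum_j\mathbb{E}[(F(x)-F(x'))\chi_j]+\Pr(0<Q<\tau).$$
The $j$th summand equals $\mathbb{E}[(g_j(x_j)-g_j(x_j'))\chi_j]$. Hence the sum is at most $\sqrt{V A(\tau)}$, where $A(\tau)=\sum_j\mathbb{E}\chi_j^2$.

The function $A(\tau)$ is continuous and tends to $0$ as $\tau\to\infty$. If it never exceeds $A$, let $\tau\to0$. Otherwise choose $\tau$ with $A(\tau)=A$. The event $Q<\tau$ implies $\sum_j\chi_j^2<1$. Since $e^{-t}\le1-t/2$ on $[0,1]$, this has probability at most $e\prod_j\mathbb{E}e^{-\chi_j^2}\le e^{1-A/2}$. ∎

### A.2 Proof of Proposition 3.7

**Bin masses.** Let the first batch have size $n_1$, with every $(n_1+1)\pi_u$ an integer, and cut at the corresponding order statistics. The mass of bin $u$ has the law $\mathrm{Beta}((n_1+1)\pi_u,(n_1+1)(1-\pi_u))$. By Chernoff's bound it lies in $[\pi_u/2,2\pi_u]$, except with probability $2e^{-\mathrm cn_1\pi_u}$. For $n_1=O(k\eta^{-2}\log(dq))$, this holds for all bins with probability $0.98$. Condition on such cut points.

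**The $\ell_\infty$ bound.** Replace $v_j$ by $v_j/\lambda$, which does not change $S$. In any unit direction, a summand of $v_j$ has second moment at most $8/\lambda^2$ and magnitude at most $2\sqrt{8k}/(\lambda\eta)$. Apply Bernstein's inequality on a $1/2$-net of size $5^q$, and take a union bound over $j$. For $n_2=\mathrm C\lambda^{-2}\eta^{-2}k(q+\log d)$, with probability $0.98$,
$$\max_j\|v_j-\mathbb{E}v_j\|\le\xi:=\eta/\sqrt k .$$

**Thresholding.** Let $a_j$ and $b_j$ be the standard deviations of $\mathbb{E}[F\mid z_j]$ and $\mathbb{E}[y/\lambda-F\mid z_j]$. Then $a_j=0$ outside $J$, and $\sum_jb_j^2\le\eta$ by (A3) and Bessel's inequality. Since $\|\mathbb{E}v_j\|^2$ is within a factor $2$ of $\operatorname{Var}(\mathbb{E}[y/\lambda\mid z_j])$,
$$(a_j-b_j)/\sqrt2-\xi\le\|v_j\|\le\sqrt2(a_j+b_j)+\xi .$$
Match each $j\in J\setminus S$ with a distinct $j'\in S\setminus J$. From $\|v_j\|\le\|v_{j'}\|$ we get $a_j\le b_j+2b_{j'}+3\xi$. Therefore
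$$\Big(\sum_{j\in J\setminus S}a_j^2\Big)^{1/2}\le3\sqrt\eta+3\sqrt k\,\xi\le6\sqrt\eta. \tag{A.1}$$

**Binning.** Fix $j\in J$. The main effect $g=g_j$ is monotone with values in $[-1,1]$. Let $c_0$ be the middle cut point, let $c_1<c_2<\cdots$ be the cut points above it, and put $H=(g-g(c_0))^2$. Each side of $c_0$ has mass at least $1/4$, so $(\mathbb{E}g-g(c_0))^2\le4\operatorname{Var}g$ and $\mathbb{E}H\le5\operatorname{Var}g$.

On the bin $(c_{i-1},c_i]$, the squared oscillation of $g$ is at most $H(c_i)-H(c_{i-1})$. By the choice of grid, this bin has mass at most $4\eta\Pr(x_j>c_i)$. Summation by parts shows that these bins contribute at most $4\eta\,\mathbb{E}[H\mathbf 1\{x_j>c_0\}]$ to $\mathbb{E}\operatorname{Var}(g\mid z_j)$. The lower side is symmetric, and the two extreme bins contribute at most $2\eta/k$. Thus
$$\sum_{j\in J}\mathbb{E}\operatorname{Var}(g_j\mid z_j)\le20\eta\sum_j\operatorname{Var}g_j+2\eta\le22\eta. \tag{A.2}$$

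**Conclusion.** For each $j\in S$ and each bin, draw an independent representative from that bin, and let $x_j'$ be the representative of $z_j$. For $j\notin S$, let $x_j'$ be an independent copy of $x_j$. These pairs are independent and exchangeable, and $V\le2(36+22)\eta$ by (A.1) and (A.2).

Lemma 3.6 with $A=\eta^{-1/3}$ gives $\mathbb{E}|F(x)-F(x')|\le\mathrm C\eta^{1/3}$. Some fixed choice of representatives and copies attains this bound. For that choice, $F(x')=\theta(Z)$ with $Z$ additive in $(z_j)_{j\in S}$. ∎

### A.3 Proof of Proposition 3.9

All probabilities in this section refer to $U$. For a symbol $e=(j,u)$, we say that $z$ *contains* $e$ if $z_j=u$, and write $\mathbf 1_e$ for the indicator of this event. Let $z^e$ be $z$ with its $j$th coordinate set to $u$, so that $\Pr(B\mid e)=\Pr(z^e\in B)$. The *mass* of a set $X$ of symbols is $p(X)=\sum_{e\in X}p_e$.

The construction estimates polynomially many bounded expectations by simulation, to inverse polynomial accuracy. We condition on all estimates being accurate, which fails with probability at most $\Gamma^3$.

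Bessel's inequality gives $\sum_ep_e(\Pr(B\mid e)-\Pr(B))^2\le\Pr(B)$. Consequently,
$$p\{e:\Pr(B\mid e)\ge s\}\le4\Pr(B)/s^2\qquad\text{whenever }\Pr(B)\le s/2. \tag{A.3}$$

#### Two auxiliary lemmas

**Lemma A.1.** *Suppose each symbol $e$ in some set is given an efficiently testable event $A_e$ of probability at least $s$. For any $\omega>0$, we can construct in polynomial time a graph on these symbols and at most $2/s$ disjoint classes such that:*

- *adjacent symbols satisfy $\Pr(A_e\cap A_{e'})\ge s^2/4$;*
- *the symbols outside all classes have mass at most $4\omega/s$;*
- *for every class $C$ and every $X$ with $p(X)\le\omega$, the graph induced on $C\setminus X$ is nonempty and connected, with diameter at most $4/s$;*
- *for such $C$ and $X$, every $e\in C\cap X$ has a neighbor in $C\setminus X$.*

*Proof.* Using estimates, join all pairs whose intersection has probability at least $s^2/2$, and no pair below $s^2/4$. Consider $N\ge2/s$ of the events, and let $\Sigma\ge Ns\ge2$ be the sum of their probabilities. By Cauchy–Schwarz, their intersection probabilities over ordered distinct pairs sum to at least $\Sigma^2-\Sigma\ge N^2s^2/2$. So every independent set has size less than $2/s$.

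While some component can be disconnected by deleting vertices of mass at most $\omega$, delete them. Such a set is found by minimum vertex cut. Each deletion increases the number of components, which stays below $2/s$. At the end, discard the components of mass at most $\omega$, and take the others as classes. The total mass lost is at most $4\omega/s$.

By construction, $C\setminus X$ is nonempty and connected. Alternate vertices of a shortest path in it are independent, which bounds the diameter. For the last claim, apply connectivity with $X\setminus\{e\}$ in place of $X$. ∎

**Lemma A.2.** *Let $R'\subseteq\Omega$ be efficiently testable, let $N:\Omega\to\mathbb{R}^r$ be efficiently computable with $\|N\|\le k+1$, and let $\kappa,\mu\in(0,1/9)$. For an invertible matrix $W$, define*
$$a(z)=\frac{\mathbf 1_{R'}(z)}{\max(1,\|WN(z)\|)},\qquad w(z)=a(z)WN(z),\qquad\Sigma(W)=\mathbb{E}[ww^\top]+\mu WW^\top .$$
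*In time $\mathrm{poly}(m,r,1/\kappa,\log(1/\mu))$, we can find an invertible $W$ with $\kappa I\preceq\Sigma(W)\preceq9\kappa I$. The set $K=\{z\in R':\|WN(z)\|\le1\}$ then satisfies $\Pr(R'\setminus K)\le9\kappa r$.*

*Proof.* Start from $W=c_0I$ with $c_0=\sqrt\kappa/(k+2)$, so that $\Sigma(W)\preceq\kappa I$. At each step, compute a symmetric $\hat\Sigma$, together with its eigendecomposition, such that $\|\hat\Sigma-\Sigma(W)\|\le\iota$. Simulation suffices because $\|w\|\le1$.

Stop if $\hat\Sigma\succeq2\kappa I$. Otherwise take a unit eigenvector $u$ with eigenvalue below $2\kappa$, and replace $W$ by $BW$, where $B=I+uu^\top$. This does not increase $a$ at any point. Hence $\Sigma(BW)\preceq B\,\Sigma(W)B$, and
$$\|\Sigma(BW)\|\le\max(\|\Sigma(W)\|,8\kappa)+5\iota .$$

Let $n_*=\lceil r\log_2(1/(c_0\sqrt\mu))\rceil+1$ and $\iota=\kappa/(5n_*)$. During the first $n_*$ steps we have $\|\Sigma(W)\|\le9\kappa$, and thus $\|W\|\le\mu^{-1/2}$. Each step doubles $\det W$, so the process stops within $n_*$ steps. At that point $\Sigma(W)\succeq\kappa I$. Finally, $\|w\|=1$ on $R'\setminus K$, so the last claim follows by taking the trace. ∎

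#### Construction

**Step 1: pruning.** Start with $R_1=R$. While some remaining symbol $e$ has estimated $\Pr(R_1\mid e)<1.5\epsilon^2$, at accuracy $0.5\epsilon^2$, delete $e$ and remove from $R_1$ all points containing it.

If the deleted symbols have mass $s$, then $\epsilon-2\epsilon^2s\le\Pr(R_1)\le e^{-s}$. Each deletion increases $s$ by at most $1$, and these inequalities are incompatible when $0<s-2\ln(1/\epsilon)\le1$. So $s\le2\ln(1/\epsilon)$ throughout. At the end, $\Pr(R_1)\ge\epsilon/2$, and every remaining symbol has $\Pr(R_1\mid e)\ge\epsilon^2$.

**Step 2: a default class in each coordinate.** Apply Lemma A.1 to the remaining symbols of coordinate $j$, with
$$A_e=\{z:z^e\in R_1\},\qquad s=\epsilon^2,\qquad\omega=\epsilon^4 .$$
These symbols have mass at least $\epsilon/2>4\epsilon^2$, so a class exists. Choose one and call it $D_j$. Then $p(D_j)>\epsilon^4$. Nothing is deleted in this step.

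**Step 3: classes across coordinates.** Apply Lemma A.1 to all remaining symbols $e=(j,u)$ outside $\bigcup_jD_j$, with
$$A_e=\{z:(j,z_j)\in D_j,\ z^e\in R_1\},\qquad s=\epsilon^6,\qquad\omega=\epsilon^{20}.$$
Here $\Pr(A_e)=p(D_j)\Pr(R_1\mid e)\ge\epsilon^6$. Call the resulting classes $C_1,\dots,C_l$. Delete the symbols that this application leaves unclassified. They have mass at most $4\epsilon^{14}$.

Let $R_2$ be the set of points of $R_1$ containing no deleted symbol. Then $\Pr(R_2)\ge\epsilon/4$. Call the undeleted symbols *live*. Each belongs to exactly one $D_j$ or $C_i$. Define the count vector
$$N(z)=\Big(1,\sum_{e\in C_1}\mathbf 1_e(z),\dots,\sum_{e\in C_l}\mathbf 1_e(z)\Big)\in\mathbb{R}^r,\qquad r\le\epsilon^{-7}.$$

For adjacent $e,e'$ in the same class, of either kind, let $G_{ee'}$ be the set of $z\in A_e\cap A_{e'}$ with $z^e,z^{e'}\in R_2$. Then
$$\Pr(G_{ee'})\ge\epsilon^{12}/4-4\epsilon^{14}\ge\sigma:=\epsilon^{13},\qquad N(z^e)=N(z^{e'})\ \text{ on }G_{ee'}. \tag{A.4}$$
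The equality holds because default symbols are not counted. In a class $C_i$, both substitutions replace a default symbol by a member of $C_i$.

**Step 4: rescaling.** Apply Lemma A.2 to $R_2$ and $N$ twice, with $\mu=(7m\cdot m!)^{-2}$ and with $\kappa_1=\epsilon^{54}$ and $\kappa_2=\epsilon^{90}$. Denote the outputs by $W_i,a_i,w_i,K_i$ for $i=1,2$. Set
$$\Phi=\Big(1,\big((\mathbf 1_e-p_e)/\sqrt{p_e}\big)_e\Big),\qquad\psi=\big(\mathbf 1_{K_1}\Phi,\ a_2\Phi,\ w_2\big).$$

We have $\mathbb{E}\Phi\Phi^\top\preceq I$, $\|\Phi(z)\|^2\le\sum_j1/p_{(j,z_j)}$ and $\|w_2\|\le1$. Properties 1 and 2 follow. Note also that every additive function $T$ equals $\langle\beta,\Phi\rangle$ for some $\beta$ with $\|\beta\|=\|T\|_2$.

#### Every live symbol is well represented in $K_1$

We claim that
$$\Pr(K_1\mid e)\ge3\sigma/4\qquad\text{for every live }e. \tag{A.5}$$
Since $\Pr(R_2\setminus K_1)\le9\epsilon^{47}$, (A.3) shows that $X_1=\{e:\Pr(R_2\setminus K_1\mid e)\ge\sigma/4\}$ has mass at most $576\epsilon^{21}\le\epsilon^{20}$.

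If $e\notin X_1$, the claim follows from $\Pr(R_2\mid e)\ge\epsilon^2-4\epsilon^{14}\ge\sigma$. If $e\in X_1$, it has a neighbor $e'\notin X_1$ in its class. By (A.4), on $G_{ee'}$ we have $z^e\in K_1$ whenever $z^{e'}\in K_1$. This proves (A.5).

#### Decomposing the target

Write $f=\operatorname{sign}Z$ with $Z(z)=\sum_jZ_j(z_j)$. Since $\Omega$ is finite, the linear system $f(z)Z(z)\ge1$, $z\in\Omega$, is feasible. It has $m$ unknowns and coefficients in $\{0,\pm1\}$. By Cramer's rule we may assume $|Z|\ge1$ everywhere and $|Z_j(u)|\le m!$.

Let $t\ge1$ be the largest number with $\Pr(R_2\cap\{|Z|\ge t\})\ge\epsilon^{82}$. Then $B=R_2\cap\{|Z|>t\}$ has probability less than $\epsilon^{82}$. By (A.3),
$$X=\{\text{live }e:\Pr(B\mid e)\ge\sigma/4\}\quad\text{satisfies}\quad p(X)\le64\epsilon^{56}\le\epsilon^{55}.$$
Call the live symbols outside $X$ *typical*, and put $t_1=\epsilon^{-9}t$.

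*Default classes.* For adjacent typical $e,e'\in D_j$, some $z\in G_{ee'}$ has $z^e,z^{e'}\notin B$. The values of $Z_j$ at $e$ and $e'$ therefore differ by at most $2t$. By the diameter bound, $Z_j$ varies by at most $8\epsilon^{-2}t$ on $D_j\setminus X$.

*Choice of origin.* We use Esseen's inequality [23]: for independent real variables $\xi_j$ with independent copies $\xi_j'$, and any $\tau>0$,
$$\sup_c\Pr\Big(\Big|\sum_j\xi_j-c\Big|\le\tau\Big)\le\mathrm C\tau\Big(\sum_j\mathbb{E}\min\big((\xi_j-\xi_j')^2,\tau^2\big)\Big)^{-1/2}.$$
Since $\Pr(|Z|\le3t_1)\ge\epsilon/5$, it gives
$$\sum_j\mathbb{E}\min\big((Z_j(z_j)-Z_j(z_j'))^2,9t_1^2\big)\le\mathrm C\epsilon^{-2}t_1^2 .$$
Choose $(j,o_j)\in D_j\setminus X$ to minimize $\mathbb{E}\min((Z_j(z_j)-Z_j(o_j))^2,9t_1^2)$. For $e=(j,u)$, put $\zeta_e=Z_j(u)-Z_j(o_j)$. As $p(D_j\setminus X)\ge\epsilon^4/2$,
$$\sum_ep_e\min(\zeta_e^2,9t_1^2)\le\mathrm C\epsilon^{-6}t_1^2\le\epsilon^{-26}t^2. \tag{A.6}$$
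Typical default symbols have $|\zeta_e|\le8\epsilon^{-2}t$.

*The other classes.* Let $e,e'\in C_i$ be adjacent and typical, in coordinates $j,j'$. Since $\sigma/2>p(X)$, some $z\in G_{ee'}$ contains no symbol of $X$ and has $z^e,z^{e'}\notin B$. For this point,
$$Z(z^e)-Z(z^{e'})=(\zeta_e-\zeta_{(j,z_j)})-(\zeta_{e'}-\zeta_{(j',z_{j'})}),$$
and both replaced symbols are typical defaults. Hence $|\zeta_e-\zeta_{e'}|\le18\epsilon^{-2}t$. By the diameter bound, $\zeta$ varies by at most $72\epsilon^{-8}t\le t_1$ on $C_i\setminus X$.

*The decomposition.* Pick a typical $e_i\in C_i$. Set $\alpha_i=\zeta_{e_i}$ if $|\zeta_{e_i}|>2t_1$, and $\alpha_i=0$ otherwise. Let $\zeta_e'=\zeta_e-\alpha_i$ on $C_i$, and $\zeta_e'=\zeta_e$ on default symbols. Every typical symbol then satisfies $|\zeta_e'|\le\min(|\zeta_e|,3t_1)$. By (A.6),
$$T=\sum_{e\text{ typical}}\zeta_e'(\mathbf 1_e-p_e)\quad\text{satisfies}\quad\|T\|_2\le\epsilon^{-13}t .$$
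Collecting the constant terms in $\alpha_0$, we obtain
$$Z=\langle\alpha,N\rangle+T+\sum_{e\in X}\zeta_e'\mathbf 1_e\qquad\text{on }R_2. \tag{A.7}$$

Here $|\alpha_0|\le3k\cdot m!$ and $|\alpha_i|\le2\,m!$, so $\mu\|\alpha\|^2\le1\le t^2$. For $i=1,2$, put $\beta_i=W_i^{-\top}\alpha$. Then $\langle\beta_i,w_i\rangle=a_i\langle\alpha,N\rangle$, and Lemma A.2 gives
$$\kappa_i\|\beta_i\|^2\le\mathbb{E}\langle\beta_i,w_i\rangle^2+t^2. \tag{A.8}$$

At points of $R_2\setminus B$ containing no symbol of $X$, we have $|\langle\alpha,N\rangle|\le t+|T|$. The rest of $R_2$ has probability at most $\epsilon^{82}+\epsilon^{55}\le\kappa_1/2$, and there $|\langle\beta_1,w_1\rangle|\le\|\beta_1\|$. So (A.8) yields $\kappa_1\|\beta_1\|^2/2\le5\epsilon^{-26}t^2$. It follows that
$$|\langle\alpha,N\rangle|\le\|\beta_1\|\le t_2:=\epsilon^{-41}t\qquad\text{on }K_1. \tag{A.9}$$

#### Proof of property 3

Let $Y=\{e\in X:|\zeta_e'|>3t_2\}$.

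**Case 1: $p(Y)\ge\epsilon^{380}$.** Condition on $z$ containing a fixed $e=(j,u)\in Y$. Another symbol of $X$ appears with probability at most $\epsilon^{55}$. Coordinate $j$ contributes at most $3t_1\le t_2$ to $|T|$. By Chebyshev's inequality, the other coordinates contribute more than $t_2$ with probability at most $\epsilon^{56}$.

Outside these two events, (A.7) and (A.9) show that $f=\operatorname{sign}\zeta_e'$ on $K_1$. Since $K_1\subseteq R$, (A.5) gives
$$\mathbb{E}[Mf\,\mathbf 1_{K_1}\operatorname{sign}\zeta_e'\mid e]\ge\epsilon\,(3\sigma/4-2\epsilon^{55})-4\epsilon^{55}\ge\epsilon^{15}.$$
Let $H=\sum_{e\in Y}\operatorname{sign}(\zeta_e')\mathbf 1_e$. Then $\|H\|_2^2\le p(Y)+p(Y)^2\le1$, so $\mathbf 1_{K_1}H=\langle\beta,\psi\rangle$ with $\|\beta\|\le1$. Therefore
$$\|\mathbb{E}[Mf\psi]\|\ge\epsilon^{15}p(Y)\ge\Gamma .$$

**Case 2: $p(Y)<\epsilon^{380}$.** Define
$$T'=T+\sum_{e\in X\setminus Y}\zeta_e'\mathbf 1_e,\qquad\Lambda=a_2\big(\langle\alpha,N\rangle+T'\big),\qquad I=\mathbb{E}|\Lambda| .$$
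Then $\|T'\|_2\le\epsilon^{-13}t+3t_2\sqrt{2\epsilon^{55}}\le\epsilon^{-14}t$. By (A.7), $\Lambda=a_2Z$ at every point containing no symbol of $Y$. Also $a_2=1$ on $K_2$, and $\Pr(R_2\setminus K_2)\le9\epsilon^{83}$. The definition of $t$ gives
$$I\ge t\,(\epsilon^{82}-9\epsilon^{83}-\epsilon^{380})\ge\epsilon^{83}t .$$
In particular, $\|T'\|_2\le\epsilon^{-97}I$.

Since $\|w_2\|\le1$, we have $\mathbb{E}\langle\beta_2,w_2\rangle^2\le\|\beta_2\|\,\mathbb{E}|\langle\beta_2,w_2\rangle|\le\|\beta_2\|(I+\|T'\|_2)$. Substituting in (A.8),
$$\|\beta_2\|\le(I+\|T'\|_2)/\kappa_2+t/\sqrt{\kappa_2}\le3\epsilon^{-187}I .$$
Thus $\Lambda=\langle\beta,\psi\rangle$, where both $\|\beta\|$ and $\|\Lambda\|_2$ are at most $\|\beta_2\|+\|T'\|_2\le\epsilon^{-188}I$.

We have $Mf\Lambda\ge\epsilon|\Lambda|$ unless a symbol of $Y$ appears, and $Mf\Lambda\ge-2|\Lambda|$ always. By Cauchy–Schwarz,
$$\mathbb{E}[Mf\Lambda]\ge\epsilon I-3\sqrt{p(Y)}\,\|\Lambda\|_2\ge\epsilon I-3\epsilon^2I\ge\epsilon I/2 .$$
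Hence $\|\mathbb{E}[Mf\psi]\|\ge\epsilon^{189}/2\ge\Gamma$. ∎

### A.4 Proof of Theorem 3.8

**Fitting the marginals.** Let $P$ be the law of $z$, with symbol probabilities $P_e$. Take $n_3\ge m$ examples, and let $n_e$ be the number containing $e=(j,u)$. Define the product distribution $U$ by the add-one rule $p_e=(n_e+1)/(n_3+|\Omega_j|)$, and put $\rho=dP/dU$.

The binomial bound $\mathbb{E}[P_e/(n_e+1)]\le1/(n_3+1)$ gives $\mathbb{E}[P_e/p_e]\le1+|\Omega_j|/n_3$. By independence across coordinates, the expectation of $\mathbb{E}_U\rho^2=\prod_j\sum_uP_{(j,u)}^2/p_{(j,u)}$ is at most $\exp(m/n_3)$. Take $n_3=\mathrm Cm/(\lambda\Gamma)^2$. By Markov's inequality, with probability $0.98$,
$$\|\rho-1\|_{L^2(U)}\le\lambda\Gamma/200,\qquad\sum_eP_e/p_e\le200m. \tag{A.10}$$

Let $\bar y=\mathbb{E}[y\mid z]/\lambda$, with $\bar y=0$ outside the support of $P$. Then $|\bar y-f|\le2/\lambda$. Using $\rho\le\sqrt{2\rho}+2|\rho-1|$,
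$$\|\rho\bar y-f\|_{L^2(U)}\le\sqrt2\,\|\bar y-f\|_{L^2(P)}+(1+4/\lambda)\|\rho-1\|_{L^2(U)}\le\Gamma/25. \tag{A.11}$$

**One round.** We maintain $h:\Omega\to[-1,1]$, starting from $h=0$. Let $R=\{|h|\le1-\epsilon\}$, and estimate $U(R)$ to within $\epsilon/2$. If the estimate is at least $1.5\epsilon$, construct $\psi$ by Proposition 3.9. Otherwise set $\psi=0$. Define
$$\Psi=\tfrac12(\operatorname{sign}h,\psi),\qquad\gamma=\mathbb{E}_U[(f-h)\Psi].$$
Then $\mathbb{E}_U\langle\beta,\Psi\rangle^2\le\|\beta\|^2$ for all $\beta$. We claim that
$$U(\operatorname{sign}h\ne f)\ge2\epsilon\quad\Longrightarrow\quad\|\gamma\|\ge\Gamma/2. \tag{A.12}$$
If $\psi$ was constructed, this is property 3 with $M=1-fh$. Otherwise $U(R)\le2\epsilon$, so $\mathbb{E}_U|h|\ge1-3\epsilon$, and
$$\mathbb{E}_U[(h-f)\operatorname{sign}h]=\mathbb{E}_U|h|-1+2U(\operatorname{sign}h\ne f)\ge\epsilon .$$

Estimate $\mathbb{E}_U[h\Psi]$ to within $\Gamma/50$ by simulation. Estimate $\mathbb{E}_U[f\Psi]$ by the average of $y\Psi(z)/\lambda$ over $n_4$ fresh examples. The bias of this average is $\mathbb{E}_U[(\rho\bar y-f)\Psi]$, which has norm at most $\Gamma/25$ by (A.11).

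By property 2 and (A.10), the mean squared deviation of the average is at most $\mathrm Cm/(\lambda^2n_4)$. For $n_4=\mathrm Cm\lambda^{-2}\Gamma^{-4}$, the deviation exceeds $\Gamma/25$ with probability at most $\Gamma^2/1000$. We thus obtain $\hat\gamma$ with $\|\hat\gamma-\gamma\|\le\Gamma/10$.

If $\|\hat\gamma\|<0.3\Gamma$, output $\operatorname{sign}h$. Otherwise replace $h$ by $h+\langle\hat\gamma,\Psi\rangle$, clipped to $[-1,1]$.

**Termination.** An update decreases $\|f-h\|_{L^2(U)}^2$ by at least
$$2\langle\hat\gamma,\gamma\rangle-\|\hat\gamma\|^2=\|\gamma\|^2-\|\hat\gamma-\gamma\|^2\ge0.03\,\Gamma^2 .$$
This potential starts at $1$, so there are at most $35/\Gamma^2$ rounds. The total failure probability is below $0.1$, and the total sample size is $O(m\lambda^{-2}\Gamma^{-6})$. By (A.12), the output has error below $2\epsilon$ under $U$. By (A.10), it has error at most $3\epsilon$ under $P$.

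By property 1, evaluating the new predictor at $z$ requires the old predictor only at the same point $z$. The evaluation cost therefore grows additively over the rounds, and the running time is polynomial. ∎

### A.5 Proof of Theorem 3.1

It suffices to reach error $42\epsilon$ for small $\epsilon$. We may enlarge $\eta$ to $\Gamma^7$ and use this value as the resolution. Apply Proposition 3.7 with $\theta=\operatorname{sign}(b+\cdot)$. It gives an additive threshold function $f^\circ$ of $z=(z_j)_{j\in S}$ with $\Pr(f\ne f^\circ)\le\mathrm C\eta^{1/3}$. By Jensen's inequality,
$$\mathbb{E}\big(\lambda^{-1}\mathbb{E}[y\mid z]-f^\circ\big)^2\le2\eta+8\Pr(f\ne f^\circ)\le(\Gamma/100)^2 .$$

On fresh examples, $z$ has a product distribution with $m=kq$ symbols. Theorem 3.8 then returns a classifier with error at most $4\epsilon$ with respect to $f$. To make it deterministic, draw its tie-breaking variables once and fix them. By Markov's inequality, its error is at most $40\epsilon$ with probability $0.9$.

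The whole run succeeds with probability at least $0.75$. Since $k\le d$, it uses $O(\lambda^{-2}\eta^{-3}k\log(d/\eta))$ examples.

Repeat the run $O(\log(1/\delta))$ times. For any classifier $\hat f$, (A3) implies that $\mathbb{E}[y\hat f]/\lambda$ is within $\sqrt\eta$ of $1-2\Pr(\hat f\ne f)$. Choose the candidate with the largest empirical correlation on $O(\lambda^{-2}\epsilon^{-2}\log(1/\delta))$ further examples. By Hoeffding's inequality, its error is at most $42\epsilon$ with probability $1-\delta$. ∎

### A.6 Proof of Proposition 3.4

Let the bits be independent with mean $1/(2k)$. Form $k$ disjoint blocks of $b=\lfloor d/k\rfloor\ge4$ coordinates. Greedy packing gives a code in $[b]^k$ with distance at least $k/4$ and size at least $b^k/(2^kb^{k/4})\ge b^{k/4}$.

Each codeword selects $k$ bits, and their disjunction is a $k$-sparse halfspace. Two such disjunctions disagree with probability at least $\frac12(1-e^{-1/8})>1/20$. So no hypothesis is within $1/40$ of two of them.

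Once the unlabeled points and the learner's coins are fixed, the $n$ labels determine the output. Hence the learner succeeds on at most $2^n$ codewords. Averaging over codewords gives $2^n\ge b^{k/4}/2$. ∎
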